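# Minimax-Optimal Q-Learning from a Single Trajectory with Time-Varying Behavior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study model-free learning of an $\varepsilon$-optimal policy from off-policy observations whose state-action distribution changes over time. Let $H$ be the effective horizon and $\zeta$ a lower bound on the state-action probabilities. For stochastic primal-dual Q-learning, Jeong, Lee and He proved a sample bound of order $|\mathcal S|^6|\mathcal A|^4H^6/(\zeta^4\varepsilon^2)$, assuming that the distribution converges at a prescribed speed. Over the same range of accuracies, we give a Q-learning algorithm that needs
$$\tilde O\Big(\frac{H^3}{\zeta\varepsilon^2}+t_\star\Big)$$
observations, where $t_\star$ is a hitting-time parameter. The observations may form a single trajectory, the behavior policy may change at every step, and no distribution has to converge. Both terms are necessary, even for model-based methods. In the earlier model-free guarantees for policy learning that we know, the second term carries a further factor of at least $H$, even for a fixed behavior policy.

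**Keywords:** Reinforcement learning (RL), Q-learning, off-policy learning, time-varying behavior policy, sample complexity

## 1. Introduction

An agent that learns from a running system rarely controls which states it sees. Its observations come from a behavior policy that may be revised during learning, and consecutive observations are dependent. Model-free reinforcement learning (RL) suits this situation because it processes each transition once and stores only a few numbers per state-action pair. We ask whether this economy has a price in the length of the trajectory.

Building on the linear programming (LP) method of Chen and Wang (2016), Jeong et al. (2018) obtained a finite-sample guarantee under a convergent, time-varying state-action distribution. Much sharper rates are now known. With a generative model, the minimax rate is $H^3/\varepsilon^2$ samples per pair (Azar et al., 2013). Model-free methods attain it for $\varepsilon\le1$ (Sidford et al., 2018; Wainwright, 2019), for $\varepsilon\le\sqrt H$ (Jin et al., 2024), and for all $\varepsilon$ (Chen et al., 2026).

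On a trajectory with a fixed behavior policy, Li et al. (2020) and Yan et al. (2022) reach the cubic dependence on $H$, but their remaining terms multiply the mixing time by powers of $H$. The primal-dual method of Chen et al. (2022) has the squared mixing time in its leading term. For policy evaluation, Peng (2026) obtains near-minimax rates using a Poisson equation in reverse time. Q-learning with time-varying behavior is analyzed by Nanda and Chen (2025), by Singh et al. (2026), and in arXiv:2612.27450. To our knowledge, these three analyses do not give the minimax rate.

The product of horizon and mixing time has a common origin in such bounds. One Bellman backup is credited each time the trajectory has covered all pairs, and about $H$ backups are needed. However, a backup at a state involves only its successors, and the trajectory tends to visit a state and its successors at nearby times. We make this observation quantitative.

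*Statement of Contributions:*

1. We give a model-free algorithm with sample complexity $\tilde O(H^3/(\zeta\varepsilon^2)+t_\star)$ for $\varepsilon\le1$, under an arbitrary sequence of Markov behavior policies. As in Jeong et al., $\zeta$ bounds the marginal state-action probabilities. Their convergence and drift conditions are removed, and only the actions of one optimal policy must be covered.
2. For history-dependent behavior, we prove the same bound for all $\varepsilon\le\sqrt H$, with $1/\zeta$ bounding mean return times.
3. We show that both terms are necessary for every algorithm.

The algorithm is not the gradient method of Jeong et al. It combines the batches of delayed Q-learning (Strehl et al., 2006) with reference values and monotone lower bounds (Sidford et al., 2018; Yan et al., 2022). The main new ingredients are two estimates of how quickly backups propagate along a trajectory, Lemmas 4 and 7.

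Section 2 fixes the setting and Section 3 describes the algorithm. Section 4 states the results, Section 5 proves them, and Section 6 lists open questions.

**Notation:** Inequalities, squares and positive parts of vectors are taken entrywise, and scalars are identified with constant vectors. The symbol $\tilde O$ hides logarithmic factors. Informal bounds assume rewards in $[0,1]$.

## 2. Preliminaries

### 2.1 Problem formulation

Consider a Markov decision process (MDP) with finite state and action spaces $\mathcal S,\mathcal A$, discount factor $\alpha\in(0,1)$, and random rewards in $[0,\sigma]$. Put $H=1/(1-\alpha)$. A pair $x=(s,a)$ has mean reward $R(x)$ and next-state distribution $P_x$, written as a row vector. A policy $\pi$ is $\varepsilon$-optimal if $\|V^*-V^\pi\|_\infty\le\varepsilon$.

At time $k=0,1,\dots$ the learner observes a pair $x_k=(s_k,a_k)$, a reward $r_k$ and a next state $s_k'$. Let $\mathcal F_k$ be the history up to and including $s_k$. Given $\mathcal F_k$ and $a_k$, the outcome $(r_k,s_k')$ has the law that the MDP assigns to $x_k$. The observations form a *trajectory* if $s_{k+1}=s_k'$ for all $k$.

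In the algorithm and its analysis, rewards are divided by $\sigma H$, so that $r_k\in[0,1/H]$ and $V^*\in[0,1]^{\mathcal S}$. Section 4 and Appendix B use the original units.

### 2.2 LP formulation of dynamic programming

The vector $V^*$ minimizes $\eta^TV$, for any $\eta\ge0$, subject to $R(s,a)+\alpha P_{s,a}V\le V(s)$ for all pairs. Fix a deterministic optimal policy $\pi^*$, with transition matrix $P_*$ and reward vector $R_*$. Write
$$x_s^*=(s,\pi^*(s)),\qquad \mathcal BV=R_*+\alpha P_*V,\qquad \Gamma=(I-\alpha P_*)^{-1}.$$
The matrix $\Gamma$ is nonnegative with row sums $H$. Its row $s$ is an optimal dual solution when $\eta$ is the unit mass at $s$. We measure the infeasibility of $V$ with these dual weights:
$$\Phi(V)=\Gamma(\mathcal BV-V)_+ .$$

For $f\in\mathbb R^{\mathcal S}$, let $\operatorname{Var}(f)=P_*f^2-(P_*f)^2$. Let $v(s)$ be the variance of $r+\alpha V^*(s')$ at the pair $x_s^*$. The next lemma is a form of the total variance argument of Azar et al. (2013). Chen et al. (2026) also control variances through one-sided Bellman inequalities.

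**Lemma 1.**

*(a) Each entry of $\Phi$ is convex, and $V^*-V\le\Phi(V)$.*

*(b) If $0\le V^*-V\le u$, then $\Phi(V)\le Hu$ and $\alpha\Gamma\operatorname{Var}(V^*-V)\le2u\,\Phi(V)$.*

*(c) $\Gamma v\le1$.*

*Proof.* Put $g=V^*-V$. Then $\mathcal BV-V=g-\alpha P_*g$, which gives (a) and the first part of (b). If $0\le g\le u$, then
$$\alpha\operatorname{Var}(g)\le\alpha P_*g^2-(\alpha P_*g)^2\le(\alpha P_*-I)g^2+2u(g-\alpha P_*g)_+ .$$
Applying $\Gamma$ proves (b). By convexity, $(r+\alpha z)^2\le\alpha z^2+1/H$ for $r\in[0,1/H]$. Hence $v\le(\alpha P_*-I)(V^*)^2+1/H$, and applying $\Gamma$ proves (c). ∎

## 3. Monotone Q-Learning Algorithm

### 3.1 A lower confidence bound

Let $L\ge1$ and $\kappa\in(0,1/4]$. For $Y_1,\dots,Y_n\in[0,u]$ and $Y_0=0$, define
$$\mathrm{LCB}_{u,\kappa}(Y)=\frac1n\sum_{i=1}^n\Big(Y_i-\frac\kappa u(Y_i-Y_{i-1})^2\Big)-\frac{uL}{\kappa n}.$$
It can be computed online from a counter, a running sum and the last entry.

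**Lemma 2.**

*(a) If the $Y_i$ are adapted, with conditional means $\mu_i$, then $\mathrm{LCB}_{u,\kappa}(Y)\le\frac1n\sum_i\mu_i$ with probability at least $1-e^{-L}$.*

*(b) The function $\mathrm{LCB}_{u,\kappa}$ is nondecreasing in each argument on $[0,u]^n$.*

*(c) If the $Y_i$ are i.i.d. with mean $\mu$ and variance $\nu$, then with probability at least $1-e^{-L}$,*
$$\mathrm{LCB}_{u,\kappa}(Y)\ge\mu-\frac{8\kappa\nu}{u}-\frac{3uL}{\kappa n}.$$

*Proof.* See Appendix A. ∎

### 3.2 The algorithm

The inputs are a budget $T$, an accuracy $\varepsilon\in(0,\sigma H)$, a failure probability $\delta\in(0,1)$ and a parameter $\kappa\le1/240$. Set
$$K=\Big\lceil\log_2\frac{\sigma H}{\varepsilon}\Big\rceil,\quad L=\Big\lceil\log_2\frac{8|\mathcal S|HT}{\delta}\Big\rceil,\quad w=\Big\lfloor\frac{T}{3KL^2}\Big\rfloor,\quad W=Lw,\quad n=\Big\lceil\frac{72HL}{\kappa}\Big\rceil .$$

**Algorithm 1.** Start with $V=0$, $Q=0$ and any deterministic policy $\pi$. Run one *epoch* for each $u=1,\frac12,\dots,2^{1-K}$, and then output $\pi$. An epoch sets
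$$\bar V=V,\qquad \kappa_0=\frac{u}{384(1+Hu^2)},\qquad N=\Big\lceil\frac{72HL}{\kappa_0u}\Big\rceil,$$
and repeats the following *stage* $L$ times.

1. **Reference phase ($W$ observations).** For each pair $x$, let $q(x)$ be $\mathrm{LCB}_{1,\kappa_0}$ of the first $N$ values $r_k+\alpha\bar V(s_k')$ observed at $x$. If there are fewer than $N$, set $q(x)=-\infty$.
2. **Update phase ($2W$ observations).** Give each pair an empty batch. At each time $k$:
   - If $\max_aQ(s_k,a)>V(s_k)$, raise $V(s_k)$ to this maximum and set $\pi(s_k)$ to a maximizer. Let $V_k$ denote the current vector $V$, and put $D_k=\min\{V_k-\bar V,u\}$.
   - Append $D_k(s_k')$ to the batch of $x_k$. If the batch now has $n$ entries $Y$, set
   $$Q(x_k)\leftarrow\max\big\{Q(x_k),\ \min\{1,\ q(x_k)+\alpha\,\mathrm{LCB}_{u,\kappa}(Y)\}\big\}$$
   and empty the batch.
3. **Averaging.** Replace $\bar V$ by the average of $V_k$ over the last $W$ steps.

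The algorithm uses $3KLW\le T$ observations and $O(|\mathcal S||\mathcal A|)$ memory. With running maxima and lazily updated averages, it takes $O(1)$ time per observation and $O(|\mathcal S||\mathcal A|)$ further time per stage. It uses no information about the behavior policy.

Three facts hold on every sample path. The arrays $V$ and $Q$ never decrease. We have $0\le\bar V\le V\le1$. Within an update phase, $V_k$ is $\mathcal F_k$-measurable and differs from $V_{k-1}$ only at $s_k$.

## 4. Main Result

We give two alternative assumptions on the data, each with parameters $\zeta\in(0,1]$ and $t_\star$. The first keeps the marginal coverage condition of Jeong et al.

**Assumption 1 (Time-varying Markov behavior).** The observations form a trajectory, and $a_k\sim\theta_k(\cdot\mid s_k)$ given $\mathcal F_k$, for a deterministic sequence of policies $\theta_k$. For all states $s,y$, all $k$, and all $i\le j$,
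$$\mathbb P[x_k=x_s^*]\ge\zeta,\qquad \left|\sum_{l=i}^{j-1}\Big(\frac{\mathbb P[s_j=s\mid x_l=x_y^*]}{\mathbb P[s_j=s]}-1\Big)\right|\le t_\star .$$

**Example 1.** Suppose that every product of $t_{\rm mix}$ consecutive state transition matrices halves total variation distance. The term with index $l$ is then at most $2^{-\lfloor(j-l-1)/t_{\rm mix}\rfloor}/\zeta$ in absolute value, so one can take $t_\star=2t_{\rm mix}/\zeta$. There is no restriction on how fast $\theta_k$ varies.

The second assumption lets the behavior depend on the history. Let $\omega_k(s)=\min\{j\ge0:x_{k+j}=x_s^*\}$.

**Assumption 2 (History-dependent behavior).** There are numbers $0\le h(y,s)\le t_\star$ such that, for all $k$ and $s$,
$$\mathbb E[\omega_k(s)\mid\mathcal F_k]\le h(s_k,s),\qquad \sum_yP_*(s,y)h(y,s)\le\frac1\zeta .$$
Moreover, $\mathbb E[\omega_{k+1}(s)\mid\mathcal F_k,a_k]\le1/\zeta$ on the event $x_k=x_s^*$.

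On a trajectory, the last condition follows from the others.

**Example 2.** Suppose that, given the earlier transitions, $x_k$ equals each $x_s^*$ with probability at least $\zeta$. Then Assumption 2 holds with $h\equiv t_\star=1/\zeta$. This includes the sampling model in the proof of Jeong et al., which takes the stochastic gradients to be conditionally unbiased.

**Example 3.** Suppose that a fixed behavior policy induces an irreducible chain with stationary state-action distribution $\tau$, and that $\zeta=\min_s\tau(x_s^*)>0$. Let $h(y,s)$ be the mean hitting time of $x_s^*$ from $y$. The mean return time to $x_s^*$ is $1/\tau(x_s^*)$ (Kac, 1947), so
$$\sum_yP_*(s,y)h(y,s)=1/\tau(x_s^*)-1 .$$
Assumption 2 therefore holds from any initial state, with $t_\star$ the largest hitting time. This is $O(t_{\rm mix}/\zeta)$ and can be much smaller.

**Example 4.** Take two states with actions *stay* and *switch*, where staying is optimal, and start from the uniform distribution. The behavior switches with probability $1/2$ at multiples of $M$ and stays at all other times. For $M\ge2$ the state-action distribution does not converge. Assumption 1 holds with $\zeta=1/4$ and $t_\star=M$, whereas Assumption 2 forces $\zeta=O(1/M)$. So marginal coverage can be far less demanding than a bound on return times.

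Below, $C$ is a sufficiently large universal constant and $\hat\pi$ is the output of Algorithm 1.

**Theorem 1.** *Let Assumption 1 hold and take $\kappa=1/(240H)$. If*
$$T\ge CKL^2\Big[\frac L\zeta\Big(\frac{\sigma^2H^3}{\varepsilon^2}+H^3\Big)+t_\star\Big],$$
*then $\|V^*-V^{\hat\pi}\|_\infty\le\varepsilon$ with probability at least $1-\delta$.*

**Theorem 2.** *Let Assumption 2 hold and take $\kappa=1/240$. If*
$$T\ge CKL^2\Big[\frac L\zeta\Big(\frac{\sigma^2H^3}{\varepsilon^2}+H^2\Big)+t_\star\Big],$$
*then $\|V^*-V^{\hat\pi}\|_\infty\le\varepsilon$ with probability at least $1-\delta$.*

Jeong et al. assume $\varepsilon<1\le\sigma$. In that range, both bounds are $\tilde O(\sigma^2H^3/(\zeta\varepsilon^2)+t_\star)$.

Their duality gap guarantee is improved as well. Their pseudo duality gap at a point with multiplier $\lambda$ equals $\sum_{s,a}\lambda(s,a)(V^*(s)-Q^*(s,a))$. The multiplier $\lambda(s,a)=\eta(s)\mathbf 1\{a=\hat\pi(s)\}$ lies in their constraint set. Since $Q^*(s,\hat\pi(s))\ge V^{\hat\pi}(s)$, its gap is at most $\|\eta\|_1\varepsilon$.

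Neither term of the bound can be reduced by more than logarithmic factors.

**Proposition 1.** *Let $\sigma=1$, $\alpha\ge1/2$, $\zeta\le1/9$, $\varepsilon\le H/40$ and $t_\star\ge4H+2/\zeta$. Suppose that an algorithm, with no limit on memory, returns an $\varepsilon$-optimal stationary policy from $T$ observations with probability at least $9/10$ on every instance satisfying both assumptions. Then*
$$T\ge\max\Big\{\frac{H^3}{9600\,\zeta\varepsilon^2},\ \frac{t_\star}{8}\Big\}.$$

*Proof.* See Appendix B. ∎

The table compares the bounds for $\varepsilon<1=\sigma$, without logarithmic factors. The first three rows require coverage of all pairs.

| Method | Data | Observations |
|---|---|---|
| Jeong et al. (2018) | Example 2, with a convergent distribution | $\lvert\mathcal S\rvert^6\lvert\mathcal A\rvert^4H^6/(\zeta^4\varepsilon^2)$ |
| Li et al. (2020), estimating $Q^*$ | Trajectory, fixed policy | $H^3/(\zeta\varepsilon^2)+Ht_{\rm mix}/\zeta$ |
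| Chen et al. (2026), adapted | Trajectory | $H^3/(\zeta\varepsilon^2)+Ht_\star$ |
| Theorems 1 and 2 | Trajectory, time-varying policy | $H^3/(\zeta\varepsilon^2)+t_\star$ |

The third row results from running that generative-model algorithm on a trajectory and waiting for the samples of each of its $\tilde O(H)$ rounds. In Example 2 this adaptation already gives the optimal rate, so our gain over it concerns dependent data. For a simple random walk on a cycle, the second terms in the last three rows are $H|\mathcal S|^3$, $H|\mathcal S|^2$ and $|\mathcal S|^2$.

We do not claim optimality for $\varepsilon>\sigma$ in Theorem 1 or for $\varepsilon>\sigma\sqrt H$ in Theorem 2. In those ranges, the third row is better when $t_\star$ is small.

## 5. Convergence Analysis

In every epoch $u>\varepsilon/(\sigma H)$, so $N=O(L(\sigma^2H^3/\varepsilon^2+H^2))$. Also $Hn=O(LH^2/\kappa)$. For large enough $C$, the hypothesis of either theorem therefore gives
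$$w\ge2^{13}\Big(t_\star+\frac{N+Hn}{\zeta}\Big),\qquad L\ge\ln(e/\zeta).\tag{1}$$
A *block* is a set of $w$ consecutive time steps.

We first study one block under Assumption 1, relabeling its times as $0,\dots,w-1$. For $0\le j\le w$, define
$$G_j(s,y)=\mathbb E\Big[\sum_{l=0}^{j-1}\frac{\mathbf 1\{x_l=x_y^*\}}{\mathbb P[x_l=x_y^*]}\ \Big|\ s_j=s\Big]=\sum_{l=0}^{j-1}\frac{\mathbb P[s_j=s\mid x_l=x_y^*]}{\mathbb P[s_j=s]} .$$
This is a weighted count of the expected earlier visits to $x_y^*$. We have $G_0=0$ and $|G_j-j|\le t_\star\le w$.

For stationary chains, such potentials are tied to hitting times. Related ones appear in Coppersmith et al. (1993) and in the reverse-time analysis of Peng (2026). Hitting-time identities are not available for arbitrary $\theta_k$, and we use an entropy estimate in their place.

**Lemma 3.** *Let Assumption 1 hold, and put $c=2\ln(e/\zeta)/\zeta$ and $d=2c+\sqrt{2wc}$. For all $j\le w$ and all $s$,*
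$$\sum_yP_*(s,y)G_j(s,y)\ge G_j(s,s)-d .$$

*Proof.* Fix $j$ and $s$. For $0\le l\le j$, let
$$f_l(y)=\mathbb P[s_j=s\mid s_l=y]\,/\,\mathbb P[s_j=s]\in[0,1/\zeta].$$
With $f=\sum_{l=1}^jf_l$, we have $G_j(s,\cdot)=P_*f$. The sequence
$$f_0(s_0),\ P_{x_0}f_1,\ f_1(s_1),\ P_{x_1}f_2,\ \dots,\ f_j(s_j)$$
is a nonnegative martingale with mean one.

Let $\varphi(z)=z\ln z$. The mean of $\varphi$ along this martingale is nondecreasing, starts at a nonnegative value, and ends at no more than $\ln(1/\zeta)$. For $z>0$ and $z'\ge0$,
$$\varphi(z')\ge\varphi(z)+\varphi'(z)(z'-z)+\frac{(z-z')_+^2}{2z}.$$
Apply this to each step from $f_l(s_l)$ to $P_{x_l}f_{l+1}$. The linear terms have mean zero. For a fixed $y$, retain the last term only on the event $x_l=x_y^*$, which has probability at least $\zeta$. With the convention $0/0=0$, we obtain
$$\sum_{l<j}\frac{\big(f_l(y)-P_*f_{l+1}(y)\big)_+^2}{f_l(y)}\le c .$$

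Put $X=\sum_{l<j}(f_l(y)-P_*f_{l+1}(y))_+$. The Cauchy–Schwarz inequality gives
$$X^2\le c\sum_{l<j}f_l(y)\le c\,(G_j(s,y)+X)\le c\,(2w+X),$$
so $X\le c+\sqrt{2wc}$. Since $y$ was arbitrary,
$$f-P_*f=f_j-f_0+\sum_{l<j}(f_l-P_*f_{l+1})\le\frac1\zeta+c+\sqrt{2wc}\le d .$$
Apply $P_*$ and evaluate at $s$. ∎

To follow a chain of dependent backups, we introduce a *walker* that reads the block backward. Fix an integer $m\ge1$. The walker starts at time $w$ in a state $y_w$. For $j=w-1,\dots,0$, it is *hit* at time $j$ if $x_j=x^*_{y_{j+1}}$. At every $m$-th hit it *jumps* to $y_j\sim P_*(y_{j+1},\cdot)$, using randomness independent of the data. At all other times $y_j=y_{j+1}$.

**Lemma 4.** *Let Assumption 1 hold, let $b\ge1$ be an integer, and suppose that*
$$w\ge2^{10}\Big(t_\star+\frac{bm+b^2\ln(e/\zeta)}{\zeta}\Big).$$
*Conditionally on $(x_k)_{k\ge w}$, the walker makes at least $b$ jumps with probability at least $3/4$, from any starting state.*

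*Proof.* Given $s_{j+1}$, the pairs before time $j+1$ are independent of the later pairs and of $y_{j+1},\dots,y_w$. The Markov property also gives
$$G_{j+1}(s_{j+1},y)=\mathbb E\Big[\frac{\mathbf 1\{x_j=x_y^*\}}{\mathbb P[x_j=x_y^*]}+G_j(s_j,y)\ \Big|\ s_{j+1}\Big].$$
A jump at time $j$ requires $y_{j+1}=s_j$. By Lemma 3, it lowers the mean of $G_j(s_j,\cdot)$ by at most $d$. Therefore
$$G_j(s_j,y_j)+\zeta^{-1}\,\#\{\text{hits at times}\ge j\}+d\,\#\{\text{jumps at times}\ge j\}$$
is a submartingale as $j$ decreases.

Stop it at the $b$-th jump or at time $0$, whichever is reached first. Let $p$ be the probability of making $b$ jumps. Since $G_0=0$,
$$w-t_\star\le p\,(w+t_\star)+b\,(m/\zeta+d).$$
The hypothesis gives $t_\star\le2^{-10}w$, $bm/\zeta\le2^{-10}w$ and $b^2c\le2^{-9}w$. Hence $b(m/\zeta+d)\le w/8$, and $p\ge3/4$. ∎

Under Assumption 2 we use a forward estimate. Let $k+\omega_k^m(s)$ be the time of the $m$-th visit to $x_s^*$ at or after time $k$. Each gap between visits has conditional mean at most $1+1/\zeta\le2/\zeta$, so
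$$\mathbb E[\omega_k^m(s)\mid\mathcal F_k]\le h(s_k,s)+2(m-1)/\zeta.\tag{2}$$

**Lemma 5.** *Under either assumption and (1), the following holds except with probability $2KL|\mathcal S|2^{-L}$. Every $x_s^*$ is visited at least $N$ times in each reference phase, and at least $2n$ times in the first half of each update phase.*

*Proof.* Each of these $2KL$ intervals consists of $L$ blocks. Fix $s$ and $m\in\{N,2n\}$. Under Assumption 1, apply Lemma 4 with $b=1$ and starting state $s$. Given the later blocks, a block contains $m$ visits with probability at least $3/4$. Under Assumption 2, (2) and Markov's inequality give probability at least $1/2$, given the earlier blocks. In both cases, all $L$ blocks fail with probability at most $2^{-L}$. ∎

We next collect the confidence bounds, treating each reference sample as a batch too. For each time $l$, condition on $(\mathcal F_l,a_l)$ and consider the batch that opens at time $l$, if any. Should its phase end early, complete it with independent outcomes for the purpose of the analysis. The outcomes in the batch are then i.i.d.

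Apply Lemma 2(a) to every batch, and Lemma 2(c) to every reference batch. For an update batch, apply Lemma 2(c) to the values $D_l(s_k')$, which are i.i.d. Since $D_k\ge D_l$, Lemma 2(b) transfers this lower bound to the actual batch.

Let $\mathcal E$ be the event that all these bounds and the conclusion of Lemma 5 hold. Then
$$\mathbb P[\mathcal E^c]\le(2T+2KL|\mathcal S|)\,2^{-L}.\tag{3}$$

**Lemma 6.** *On $\mathcal E$, we have $V\le V^\pi\le V^*$ at all times. Suppose also that an epoch starts with $V^*-V\le u$. Then there is a vector $\xi\ge0$ with $\Gamma\xi\le u/8$ and the following property. If an interval $[i,k]$ within an update phase of this epoch contains at least $2n$ visits to $x_s^*$, then for some $l\in[i,k]$,*
$$V_k(s)\ge(\mathcal BV_l)(s)-\frac{8\kappa\alpha}{u}\operatorname{Var}(D_l)(s)-\xi(s).\tag{4}$$

*Proof.* On $\mathcal E$ we have $q(x)\le R(x)+\alpha P_x\bar V$. Because $V$ never decreases, the confidence bound of an update batch at $x$ is at most $P_x(V-\bar V)$. Thus the inequalities
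$$Q(x)\le R(x)+\alpha P_xV,\qquad V(s)\le Q(s,\pi(s))$$
hold initially and are preserved by every step. Together they give $V\le V^\pi$. The truncation at $1$ is never active, since $R(x)+\alpha P_xV\le1$.

Every reference in the epoch dominates the initial $V$ of that epoch. Hence $0\le V^*-V_k\le V^*-\bar V\le u$ and $D_k=V_k-\bar V$. The variance of $r+\alpha\bar V(s')$ at $x_s^*$ is at most $2v(s)+2u^2$, so
$$q(x_s^*)\ge(\mathcal B\bar V)(s)-16\kappa_0(v(s)+u^2)-\frac{3L}{\kappa_0N}.$$

Any $2n$ consecutive visits to $x_s^*$ contain a complete batch followed by another visit. At that visit, $V(s)$ becomes at least the value computed from the batch. If the batch opens at time $l$, its lower bound gives (4) with
$$\xi=16\kappa_0(v+u^2)+\frac{3L}{\kappa_0N}+\frac{3uL}{\kappa n}.$$
By Lemma 1(c) and the choices of $\kappa_0$, $N$ and $n$, each of the three terms contributes at most $u/24$ to $\Gamma\xi$. ∎

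Both theorems now reduce to the following claim.

**Halving claim.** *For each epoch there is an exceptional event of probability at most $4H|\mathcal S|2^{-L}$ such that, on $\mathcal E$ and outside that event, $V^*-V\le u$ at the start of the epoch implies $V^*-V\le u/2$ at its end.*

Indeed, induction over the epochs then gives $V^*-V^{\hat\pi}\le2^{-K}\le\varepsilon/(\sigma H)$ in the scaled units. By (3) and $KL\le T$, the total failure probability is at most $8|\mathcal S|HT2^{-L}\le\delta$.

### 5.1 Proof of Theorem 1

Consider the first update phase of the epoch, and label its first time as $0$. Start a walker with $m=2n$ in state $y$ at time $W$. Run it backward through the $L$ blocks to time $0$, resetting its hit counter between blocks. Let $J$ be its total number of jumps, and put
$$\phi(y)=\mathbb E[\alpha^J\mid\text{the trajectory}].$$

Take $b=\lceil2H\rceil\le3H$. Then $bm\le6Hn$ and $b^2\ln(e/\zeta)\le9H^2L\le Hn$, so Lemma 4 applies by (1). Conditionally on the later blocks, each block contributes to $\alpha^J$ a factor with mean at most $1/4+\alpha^b\le1/4+e^{-2}<1/2$. Therefore $\mathbb E\phi(y)\le2^{-L}$. By Markov's inequality, $\max_y\phi(y)\le1/4$ except with probability $4|\mathcal S|2^{-L}$.

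Now work on $\mathcal E$, and suppose that the epoch starts with $V^*-V\le u$. Since $\operatorname{Var}(D_l)\le u^2/4$, the variance term in (4) is at most $2\kappa u$. Put
$$z=\Gamma(\xi+2\kappa u)\le u/4,\qquad g_k=V^*-V_k-z .$$
The vectors $g_k$ are nonincreasing in $k$, and $g_0\le u$. Because $z=\xi+2\kappa u+\alpha P_*z$, inequality (4) gives
$$g_k(s)\le\alpha(P_*g_i)(s)\quad\text{whenever $[i,k]$ contains at least $2n$ visits to $x_s^*$.}\tag{5}$$

Fix the trajectory. If the walker is at $s$ at time $k$ with a reset counter, and next jumps at time $i$, then (5) applies. Its right side is $\alpha$ times the mean of $g_i$ at the walker's destination. On a stretch without jumps, use $g_k\le g_i$. Iterating from time $W$ down to time $0$ gives $g_W(y)\le u\,\phi(y)$.

Outside the exceptional event, we conclude that $V^*-V_W=g_W+z\le u/2$. Later steps only increase $V$, so the halving claim holds. ∎

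### 5.2 Proof of Theorem 2

The batches are now shorter by a factor $H$, and the variance term in (4) needs more care. We show that the averaged iterates become nearly feasible in the sense of $\Phi$. By Lemma 1, this controls both their error and their variance.

For a time $k$ in an update phase, let $i(k,s)$ be the latest time $i$ of that phase such that $[i,k]$ contains $2n$ visits to $x_s^*$. If there is none, let it be the first time of the phase. Define the *lag*
$$\Delta_k(s)=P_*\big(D_k-D_{i(k,s)}\big)(s)\ge0 .$$
It bounds the increase at the successors of $s$ that has not yet been passed on to $s$. Its expected sum does not depend on $t_\star$.

**Lemma 7.** *Under Assumption 2, conditionally on the history before an update phase, $\mathbb E\sum_k\Delta_k(s)\le4nu/\zeta$ for every $s$. The sum runs over that phase.*

*Proof.* The increment $D_j-D_{j-1}$ appears in $\Delta_k(s)$ only if $i(k,s)<j\le k$. In that case $[j,k]$ contains fewer than $2n$ visits to $x_s^*$. This happens for at most $\omega_j^{2n}(s)$ values of $k$. Summing over the times $j$ of the phase after its first,
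$$\sum_k\Delta_k(s)\le\sum_yP_*(s,y)\sum_j\big(D_j(y)-D_{j-1}(y)\big)\,\omega_j^{2n}(s).$$
The increment at $y$ is nonnegative and $\mathcal F_j$-measurable, and it vanishes unless $s_j=y$. These increments sum to at most $u$. By (2), the expectation is therefore at most
$$u\sum_yP_*(s,y)\Big(h(y,s)+\frac{2(2n-1)}{\zeta}\Big)\le\frac{4nu}{\zeta}.\qquad∎$$

Work on $\mathcal E$, and suppose that the epoch starts with $V^*-V\le u$. Let $k$ lie in the second half of an update phase. By Lemma 5, we can apply (4) on $[i(k,s),k]$. For the resulting time $l$, write
$$D_l=(V^*-\bar V)-(V^*-V_k)-(D_k-D_l).$$
We have $0\le D_k-D_l\le u$ and $P_*(D_k-D_l)(s)\le\Delta_k(s)$. Hence
$$\operatorname{Var}(D_l)(s)\le3\operatorname{Var}(V^*-\bar V)(s)+3\operatorname{Var}(V^*-V_k)(s)+3u\Delta_k(s).$$
Also $(\mathcal BV_k-\mathcal BV_l)(s)\le\Delta_k(s)$. Substitution in (4) gives the vector inequality
$$(\mathcal BV_k-V_k)_+\le(1+24\kappa)\Delta_k+\frac{24\kappa\alpha}{u}\big[\operatorname{Var}(V^*-\bar V)+\operatorname{Var}(V^*-V_k)\big]+\xi .$$
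Apply $\Gamma$ and Lemma 1(b), with $\kappa=1/240$:
$$\Phi(V_k)\le\tfrac{11}{10}\Gamma\Delta_k+\tfrac15\Phi(\bar V)+\tfrac15\Phi(V_k)+\tfrac u8 .$$
After rearranging,
$$\Phi(V_k)\le\tfrac14\Phi(\bar V)+2\Gamma\Delta_k+\tfrac{5u}{32}.\tag{6}$$

Let $\bar V^{(0)}$ be the initial reference of the epoch, and $\bar V^{(p)}$ the reference produced by stage $p$. Fix a state $s$. Let $\Lambda_p$ be the average of $(\Gamma\Delta_k)(s)$ over the last $W$ steps of stage $p$. On every sample path, define
$$Z_0=Hu,\qquad Z_p=\tfrac14Z_{p-1}+2\Lambda_p .$$
When (6) holds, averaging it and using Lemma 1 gives, by induction on $p$,
$$V^*(s)-\bar V^{(p)}(s)\le\Phi(\bar V^{(p)})(s)\le Z_p+u/4.\tag{7}$$

It remains to show that some $Z_p$ is small. This step does not condition on $\mathcal E$. By Lemma 7 and (1), the mean of $\Lambda_p$ given the earlier stages is at most $4Hnu/(\zeta W)\le u/32$. So whenever $Z_{p-1}>u/4$, the conditional mean of $Z_p$ is at most $Z_{p-1}/2$. It follows that
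$$\mathbb E\big[Z_L\mathbf 1\{Z_0,\dots,Z_L>u/4\}\big]\le2^{-L}Hu .$$
Thus some $Z_p$ is at most $u/4$, except with probability $4H2^{-L}$. The final $V$ of the epoch dominates every $\bar V^{(p)}$. Inequality (7) and a union bound over $s$ prove the halving claim. ∎

## 6. Conclusion

At the accuracies considered by Jeong et al., a model-free learner needs no longer a trajectory than a model-based one, in the minimax sense and up to logarithmic factors. This remains true when the behavior policy never settles. Three questions remain open.

1. **Coarse accuracy.** Can the terms $H^3/\zeta$ in Theorem 1 and $H^2/\zeta$ in Theorem 2 be removed without multiplying $t_\star$ by a power of $H$?
2. **Logarithmic factors.** We have not tried to optimize the powers of $K$ and $L$. What are the exact logarithmic terms?
3. **Gradient methods.** The LP dual enters our work only through the analysis. Can a primal-dual gradient iteration attain the same bound?

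## Appendix A. Proof of Lemma 2

By scaling, assume $u=1$.

(a) The argument follows Fan et al. (2015), with predictable centering as in Howard et al. (2021). Put $z_i=\kappa(Y_i-Y_{i-1})\ge-1/4$. Since $e^{z-z^2}\le1+z$ for $z\ge-1/2$, the conditional mean of $e^{z_i-z_i^2}$ is at most $e^{\kappa(\mu_i-Y_{i-1})}$. Hence
$$\mathbb E\exp\Big(\sum_i\big[\kappa(Y_i-\mu_i)-z_i^2\big]\Big)\le1,$$
and Markov's inequality proves (a).

(b) Each partial derivative is at least $(1-4\kappa)/n\ge0$.

(c) Let $X_i=-(Y_i-\mu)+4\kappa(Y_i-\mu)^2$. Then $|X_i|\le2|Y_i-\mu|$, so $\kappa X_i\le1$. The inequality $e^z\le1+z+z^2$ for $z\le1$ gives $\mathbb Ee^{\kappa X_i}\le e^{8\kappa^2\nu}$. Thus $\sum_iX_i\le8\kappa\nu n+L/\kappa$ with probability at least $1-e^{-L}$. Since
$$\sum_i(Y_i-Y_{i-1})^2\le1+4\sum_i(Y_i-\mu)^2,$$
on this event
$$\mathrm{LCB}_{1,\kappa}(Y)\ge\mu-8\kappa\nu-\frac\kappa n-\frac{2L}{\kappa n}\ge\mu-8\kappa\nu-\frac{3L}{\kappa n}.\qquad∎$$

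## Appendix B. Proof of Proposition 1

We use states $\{0,1\}$, actions $\{1,2,3\}$ and a uniform initial state. State $0$ pays nothing and moves to state $1$ with probability $\beta\le1/4$ under every action. In state $1$, action $a$ moves to state $0$ with probability $p_a\in[\beta,2\beta]$. Action $3$ pays nothing and has $p_3=\beta$. In both states, the behavior plays each of actions $1$ and $2$ with probability $3\zeta$.

Each state has probability at least $1/3$ at all times, so every pair has probability at least $\zeta$. The second eigenvalue of the state chain lies in $[0,1-2\beta]$, so the sums in Assumption 1 are at most $3/(2\beta)$ in absolute value. The mean time to reach a given state is at most $1/\beta$. From there, the mean time until a given action is played at that state is at most $1/\zeta$. By Example 3, both assumptions hold whenever $2/\beta+1/\zeta\le t_\star$.

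A policy with mean reward $\rho$ and exit probability $p$ in state $1$ has value
$$V(1)=\rho H\,\frac{1-\alpha+\alpha\beta}{1-\alpha+\alpha\beta+\alpha p}.\tag{8}$$

*The first term.* Let $\beta=1/(2H)$ and $\gamma=40\varepsilon/H\le1$. In state $1$, actions $1$ and $2$ pay $1$. The two instances have $(p_1,p_2)=(\beta,(1+\gamma)\beta)$ and the reverse.

With $\rho=1$ and $p=z\beta$, expression (8) equals $H(2+\alpha)/(2+\alpha+\alpha z)$. For $z\in[1,2]$ and $\alpha\ge1/2$, this is at least $3H/5$ and has derivative at most $-H/10$. A policy that gives the best action probability at most $1/2$ therefore loses at least $\gamma H/20=2\varepsilon$. So the algorithm distinguishes the two instances with error probabilities at most $1/10$.

A single transition from state $1$ under action $1$ or $2$ has Kullback–Leibler divergence at most $2\beta\gamma^2=\gamma^2/H$ between the instances. The divergence between the laws of the data is thus at most $6\zeta T\gamma^2/H$. By Pinsker's inequality it must exceed $1$, which gives $T\ge H^3/(9600\zeta\varepsilon^2)$.

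*The second term.* Let $\beta=p_1=p_2=4/t_\star$. In state $1$, exactly one of actions $1$ and $2$ pays $1$, and the other pays nothing. By (8), $V^*(1)\ge H/2$, so an $\varepsilon$-optimal policy gives the paying action probability greater than $1/2$.

If $T<t_\star/8$, then state $1$ is never visited with probability at least $\frac12(1-\beta T)\ge\frac14$. On that event, the two instances produce the same data. Their error probabilities then sum to at least $1/4>2/10$, a contradiction. ∎
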